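\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\A{\mathcal A}
\def\K{\mathcal K}
\def\V{\mathcal V}
\def\Rs{\mathcal R}
\def\Ly{\mathcal L}
\def\la{\lambda}
\def\om{\omega}
\def\eb{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Nodal controllers for the marine riser]{Stabilization and destabilization of the marine riser model by nodal controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the clamped marine riser equation with a nonzero Coriolis term and the drag $|u_t|^pu_t$, $p\ge1$. It is controlled by the nodal feedback of Azouani and Titi, which measures the displacement at one interior point of each cell of a mesh of size $h$. For a large gain and a sufficiently fine mesh we prove that this feedback is stabilizing if and only if both the tension and the nodes are symmetric about the midpoint of the riser. Otherwise the linearization has infinitely many unstable eigenvalues, and generic solutions never come to rest. The energy norm of the remaining motion is $O(h^{1/p})$, and this order is attained. Moreover, for any number of cells and almost every choice of nodes, every finite-dimensional linear time-invariant controller with these sensors and actuators and a nonzero transfer matrix is destabilizing.
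\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the controlled marine riser equation
\begin{equation}\label{riser}
u_{tt}+u_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+b|u_t|^pu_t=-\sum_{j=1}^Nf_j(t)\chi_{J_j}(x),\quad x\in(0,L),\ t>0,
\end{equation}
with clamped ends,
\begin{equation}\label{bc}
u(0,t)=u_x(0,t)=u(L,t)=u_x(L,t)=0.
\end{equation}
Throughout, $a\in C^1[0,L]$ is the effective tension, of arbitrary sign, $\gamma\ne0$ is the Coriolis parameter, $b>0$ and $p\ge1$. The mass density and the flexural rigidity have been scaled to one. The force $f_j$ acts on the cell $J_j=(y_{j-1},y_j)$, where $y_j=jh$ and $h=L/N$. The displacement is observed at one node $x_j$ in each open cell $J_j$. Our main object is the \emph{nodal controller}
\begin{equation}\label{nodal}
f_j(t)=\mu u(x_j,t),\qquad j=1,\dots,N,
\end{equation}
for which the right-hand side of \eqref{riser} is $-\mu I_hu$, where $I_hu:=\sum_ju(x_j)\chi_{J_j}$.

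Equation \eqref{riser} describes a submerged pipe that carries fluid. The internal flow produces the Coriolis term and the surrounding water produces the drag. The weight of the pipe makes the tension vary monotonically with depth. When the tension is sufficiently negative the pipe buckles, and the purpose of the feedback is to prevent this.

The controller \eqref{nodal} was introduced by Azouani and Titi \cite{AzTi}, along with controllers based on Fourier modes and on cell averages. For a reaction-diffusion equation they treat all three by one argument, which uses only the size of the interpolation error. In particular, the nodes may be placed anywhere in the cells. Kalantarov and Titi \cite{KaTi} carried the method over to wave equations, using Fourier modes when the damping is nonlinear, and nodal observables when it is linear and strong. The riser was stabilized by Fourier modes in \cite{AKN}, and by cell averages in the work of Kalantarov, Namazov and Titi \cite{KNT}. The abstract of \cite{KNT} also mentions nodal observables, but its theorems concern cell averages only.

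A displacement sensor reports a point value rather than an average. This suggests the following question: \emph{does the stabilization theorem of \cite{KNT} survive when the cell averages are replaced by nodal values?} The two feedbacks differ by $O(h)$. However, $I_h$ is not symmetric, and the drag vanishes to first order at rest, so there is no linear damping to absorb the difference.

Related effects are known in mechanics and control. In finite dimensions, undamped gyroscopic systems with a nonsymmetric stiffness matrix are typically unstable. This goes back to Lakhadanov \cite{La}; see also \cite{KiVe,Ud}. Balas \cite{Ba} pointed out that a controller may destabilize modes of a flexible structure that were ignored in its design (spillover). Instability of beams under particular nondissipative boundary feedbacks is proved in \cite{GuOp} and studied numerically, for a beam in axial flow, in \cite{AMH}. Spectral asymptotics for tubes conveying fluid can be found in \cite{MXF}. These works suggest the mechanism, but they do not decide the stability of \eqref{riser}--\eqref{nodal} for any given nodes, and we know of no earlier result that does. We prove the following.

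\begin{itemize}
\item Let $\mu$ be large and let $N$ be large, depending on $\mu$. If
\begin{equation}\label{sym}
a(L-x)=a(x)\ \text{ for all }x\qquad\text{and}\qquad x_{N+1-j}=L-x_j\ \text{ for all }j,
\end{equation}
then the zero state of \eqref{riser}--\eqref{nodal} is globally asymptotically stable. If \eqref{sym} fails, it is unstable and generic solutions do not tend to it (Theorem \ref{main}).
\item In the same regime every solution eventually has energy norm at most $Ch^{1/p}$. For nodes shifted upstream from the cell centres by a fixed fraction of a cell, generic solutions attain this order as $h\to0$ (Theorem \ref{main}).
\item If the tension is monotone and not constant, as for a heavy riser, no tuning of \eqref{nodal} helps. There are infinitely many unstable eigenvalues for every $\mu\ne0$, every choice of nodes and every $N$ with $\gamma h\notin4\pi\Z$ (Theorem \ref{static}).
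\item For every tension, every $N$ and all nodes outside finitely many explicit hyperplanes, \emph{every} finite-dimensional linear time-invariant controller from $(u(x_j))$ to $(f_j)$ with a nonzero transfer matrix produces infinitely many unstable eigenvalues (Theorem \ref{all}). This includes risers that are stable without control.
\end{itemize}

The reason is that the Coriolis force multiplies all high modes by the same phase factor $e^{i\gamma x/4}$. Such a mode is observed at the nodes, but it feels a piecewise constant force only through the jumps at the cell edges. The phase difference between a node and an edge allows the feedback to do net work on the mode. This work oscillates with the mode number and has mean zero, so it is positive for infinitely many modes unless it cancels.

Section 2 contains the functional setting and three lemmas. Section 3 proves the instability results. Section 4 treats the symmetric riser and estimates the motion that remains when there is no symmetry.

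\section{Preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,L)$. Spaces are complexified in spectral arguments, and inner products are linear in the first argument. We use the inequalities
\begin{equation}\label{ineq}
\|u_x\|^2\le\|u\|\|u_{xx}\|,\qquad\|u-I_hu\|\le h\|u_x\|,\qquad u\in H_0^2(0,L),
\end{equation}
the second of which is \cite[Proposition 3.1]{AzTi}. We set
\[
Au:=u''''-(au')',\quad D(A):=H^4\cap H_0^2,\quad a_0:=\max|a|,\quad\beta:=\frac\gamma4,\quad\kappa_n:=\Big(n+\frac12\Big)\frac\pi L.
\]

A general linear controller has the form
\begin{equation}\label{dyn}
\dot z=M_1z+M_2\mathbf u,\qquad f=M_3z+M_4\mathbf u,\qquad\mathbf u:=(u(x_j))_{j=1}^N,
\end{equation}
where $z\in\R^d$, $d\ge0$, and the $M_i$ are constant real matrices. Its transfer matrix is $K(\la):=M_4+M_3(\la-M_1)^{-1}M_2$. For \eqref{nodal} we have $d=0$ and $K=\mu I$.

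Fix $\nu\ge a_0^2$. By \eqref{ineq},
\[
\|U\|_X^2:=\|u_{xx}\|^2+(au_x,u_x)+\nu\|u\|^2+\|v\|^2+|z|^2,\qquad U=(u,v,z),
\]
defines an equivalent Hilbert norm on $X:=H_0^2\times L^2\times\R^d$, with inner product $\langle\cdot,\cdot\rangle$. The closed loop \eqref{riser}, \eqref{bc}, \eqref{dyn} reads $\dot U=\A U-G(U)$, where $G(U):=(0,b|v|^pv,0)$, $\A:=\A_0+\K$ and
\[
\A_0U:=(v,\,-Au-\nu u-\gamma v_x,\,0),\qquad\K U:=\Big(0,\ \nu u-\sum_jf_j\chi_{J_j},\ M_1z+M_2\mathbf u\Big).
\]
The operator $\A_0$, with domain $X_1:=D(A)\times H_0^2\times\R^d$, is skew-adjoint and has compact resolvent. The operator $\K$ is compact, and $G-\A_0$ is maximal monotone. By the theory of Lipschitz perturbations of maximal monotone operators \cite{Br}, the problem generates a semigroup $S(t)$ of Lipschitz maps of $X$. Data in $X_1$ give strong solutions, which are locally Lipschitz in $X$ and locally bounded in $X_1$. For strong solutions $U,\tilde U$ and their difference $W$, with first component $w$, we have
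\begin{gather}
\frac12\frac d{dt}\|U\|_X^2+b\int_0^L|u_t|^{p+2}dx=\langle\K U,U\rangle,\label{en}\\
\dot W=\A W-(0,\varrho w_t,0),\qquad\frac12\frac d{dt}\|W\|_X^2+\int_0^L\varrho w_t^2\,dx=\langle\K W,W\rangle,\label{endiff}
\end{gather}
where $0\le\varrho\le b(p+1)(|u_t|^p+|\tilde u_t|^p)$.

The first lemma passes from linear instability to a statement about generic solutions. It is a Lyapunov--Perron argument, in which the sign of $\varrho$ compensates for the fact that $G$ does not map $X$ to $X$.

\begin{lemma}\label{rest}
Let $\Rs=(\la_0-\A)^{-1}$ with $\la_0$ real, and let $\Pi\ne0$ be a real spectral projection of $\A$ of finite rank. Suppose that $\sigma>0$ and $\Lambda\ge1$ are such that, for all $t\ge0$, $W\in X$ and $g\in L^2$,
\begin{gather}
\|e^{t(\A-\sigma)}(I-\Pi)\|+\|e^{-t(\A-\sigma)}\Pi\|\le\Lambda e^{-\sigma t/\Lambda},\label{H1}\\
\|\K\|\le\Lambda\sigma,\qquad\|\K W\|_X\le\tfrac\sigma2\|W\|_X+\Lambda\sigma\|\Rs W\|_X,\label{H2}\\
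\|\Rs(0,g,0)\|_X\le\Lambda\|g\|_{L^1},\qquad\|\Pi W\|_X\le\Lambda\|\Rs\Pi W\|_X.\label{H3}
\end{gather}
Then, with $\eta=c\,\sigma^{1/p}$ and $c=c(\Lambda,b,p,L)>0$,
\begin{equation}\label{norest}
\limsup_{t\to\infty}\|S(t)U_0\|_X\ge\eta\quad\text{for all $U_0$ in a dense $G_\delta$ subset of $X$}.
\end{equation}
In particular, the zero state is unstable in the sense of Lyapunov. The hypotheses hold for some $\Rs,\Pi,\sigma,\Lambda$ whenever $\A$ has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
Let $U,\tilde U$ be strong solutions whose norms are at most $\eta$ for all $t\ge0$, and suppose that $W(0)\in\Pi X$. We claim that $W=0$ if $\eb:=(\eta^p/\sigma)^{1/(p+2)}$ is small. The constants $C$ below depend only on $\Lambda,b,p,L$.

Put $M:=\sup_{t\ge0}e^{-\sigma t}\|W(t)\|_X<\infty$, and integrate over $(0,L)\times(t,t+1/\sigma)$. By \eqref{en} and \eqref{H2}, $\iint(|u_t|^{p+2}+|\tilde u_t|^{p+2})\le C\eta^2$, so H\"older's inequality gives $\iint\varrho\le C\eb^2$. By \eqref{endiff}, $\iint\varrho w_t^2\le CM^2e^{2\sigma t}$. Hence, by the Cauchy--Schwarz inequality and \eqref{H3}, the function $F:=\Rs(0,\varrho w_t,0)$ satisfies
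\[
\int_t^{t+1/\sigma}\|F(s)\|_X\,ds\le C\eb Me^{\sigma t}.
\]
Since $W$ is bounded and $(I-\Pi)W(0)=0$, Duhamel's formula gives
\[
\Rs W(t)=-\int_0^te^{(t-s)\A}(I-\Pi)F(s)\,ds+\int_t^\infty e^{(t-s)\A}\Pi F(s)\,ds.
\]
Summing over intervals of length $1/\sigma$ and using \eqref{H1}, we get $\|\Rs W(t)\|_X\le C\eb Me^{\sigma t}$. In particular $\|W(0)\|_X\le C\eb M$, by \eqref{H3}. Now \eqref{endiff} and \eqref{H2} yield
\[
\|W(t)\|_X\le\|W(0)\|_X+\int_0^t\|\K W\|_X\,ds\le\big(\tfrac12+C\eb\big)Me^{\sigma t}.
\]
Thus $M=0$ if $C\eb<1/2$. This proves the claim and fixes $\eta$.

The sets $B_T:=\{U_0:\|S(t)U_0\|_X\le\eta\text{ for all }t\ge T\}$, $T\in\mathbb N$, are closed. By Baire's theorem, it suffices to show that they have empty interior. Suppose that $U_0\in X_1$ is an interior point of $B_T$. The group $e^{t\A}$ acts on the interpolation space $Y:=[X,X_1]_{1/2}$, whose second factor is $[L^2,H_0^2]_{1/2}=H_0^1$. Since $p\ge1$, the map $G:Y\to Y$ is Lipschitz on bounded sets. So the equation defines a local flow on $Y$ in both directions of time. This flow agrees with $S(t)$ for $t\ge0$, because \eqref{endiff} also holds for its solutions. We solve backwards from $S(T)U_0+\Phi$, where $\Phi\in\Pi X\subset X_1$ is small and nonzero. By continuous dependence we obtain $\tilde U_0$ near $U_0$, hence in $B_T$, with $S(T)\tilde U_0=S(T)U_0+\Phi$. The solutions starting at $S(T)U_0$ and $S(T)\tilde U_0$ contradict the claim.

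Finally, let $\A$ have an eigenvalue with positive real part. A compact perturbation does not change the essential growth bound, which is zero for $\A_0$. Hence, for each $\sigma>0$, the spectrum of $\A$ in $\re\la\ge\sigma$ consists of finitely many eigenvalues of finite algebraic multiplicity, and the growth bound on the complementary spectral subspace is less than $\sigma$ \cite[Sections IV.2 and V.3]{EN}. Choose $\sigma$ so that some eigenvalue has $\re\la>\sigma$ and none has $\re\la=\sigma$. This gives \eqref{H1}. Since $\K$ is compact and $\Rs$ is injective, Ehrling's lemma gives \eqref{H2}. For \eqref{H3}, note that $(0,g,0)=\A_0(-(A+\nu)^{-1}g,0,0)$, that $L^1\subset H^{-2}$, that $\Rs\A_0=\la_0\Rs-I-\Rs\K$ is bounded, and that $\Pi X$ is finite-dimensional.
\end{proof}

Next we describe the high modes, by the classical method of Birkhoff and Levinson (see \cite{Na}). For any fixed real $\nu$ put
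\[
T(\om):=A+\nu+i\gamma\om\partial_x-\om^2,\qquad Q(x):=\int_0^xa\,ds-\frac xL\int_0^La\,ds.
\]
Let $w_y:=1$ for $0<y<L$, and $w_0:=w_L:=2$.

\begin{lemma}\label{modes}
The large positive $\om$ for which $T(\om)$ is not invertible form a sequence $\om_n=\xi_n^2$ with $\xi_n=\kappa_n+O(1/n)$, and $\ker T(\om_n)$ is spanned by one function $\phi_n$. For some $\eb>0$, the operator $T(\om)$ is invertible for complex $\om$ with $0<|\om-\om_n|\le\eb n$, and
\begin{equation}\label{green}
\|T(\om)^{-1}g\|_{L^\infty}\le Cn^{-3}\|g\|_{L^1}\quad\text{for }|\om-\om_n|=\eb n.
\end{equation}
If $\nu=0$, one can choose $\phi_n$ and a primitive $\Psi_n$ of $\phi_n$ so that $\|\phi_n\|^2\to L/2$, $\|\phi_n'\|=O(n)$, and, for fixed $x\in(0,L)$ and $y\in[0,L]$,
\begin{align}
\phi_n(x)&=e^{i\beta x}\Big(\sin\vt(x)+\frac{i\beta}{\xi_n}\cos\vt(x)\Big)+O(n^{-2}),\label{phi}\\
-\xi_n\Psi_n(y)&=e^{i\beta y}\Big(w_y\cos\vt(y)-(2-w_y)\frac{2i\beta}{\xi_n}\sin\vt(y)\Big)+O(n^{-2}),\label{Psi}
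\end{align}
where the real phase $\vt$ satisfies
\begin{equation}\label{phase}
\vt(x)=\theta(x)-\frac{Q(x)}{4\kappa_n}+O(n^{-2}),\qquad\theta(x):=\kappa_nx-\frac\pi4.
\end{equation}
\end{lemma}

\begin{proof}
Let $\om=\xi^2$, with $\re\xi$ large and $|\im\xi|\le1$. In the variables
\begin{equation}\label{Zvar}
Z=\big(\phi,\ \xi^{-1}\phi',\ \xi^{-2}\phi'',\ \xi^{-3}(\phi'''-a\phi')\big)
\end{equation}
the equation $T(\om)\phi=g$ becomes
\[
Z_1'=\xi Z_2,\quad Z_2'=\xi Z_3,\quad Z_3'=\xi Z_4+\xi^{-1}aZ_2,\quad Z_4'=\xi Z_1-i\gamma Z_2+\xi^{-3}(g-\nu Z_1).
\]
For $a=\nu=0$, the eigenvalues of the matrix of this system are the roots of $\rho^4+i\gamma\xi^2\rho=\xi^4$:
\[
\rho_\zeta=\zeta\xi-i\beta\zeta^2+\frac{\beta^2}{2\zeta\xi}+O(\xi^{-2}),\qquad\zeta\in\{\pm1,\pm i\}.
\]
The eigenvectors are $V_\zeta=((\rho_\zeta/\xi)^l)_{l=0}^3$. In this basis the term $\xi^{-1}aZ_2$ has the entries $a\zeta'/(4\zeta^2\xi)+O(\xi^{-2})$. Its off-diagonal part is removed by a substitution $I+\xi^{-2}a(x)B$ with a constant matrix $B$. Since $a\in C^1$, the matrix of the system becomes $\diag(\Theta_\zeta')+O(\xi^{-2})$, where
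\[
\Theta_\zeta(x):=\zeta\xi x-i\beta\zeta^2x+\frac1{4\zeta\xi}\int_0^x(a+2\beta^2)\,ds.
\]
Take $g=0$ and factor out $e^{\Theta_\zeta}$. Integrate the component $\zeta'$ from $0$ if $\re\zeta'\le\re\zeta$, and from $L$ otherwise. The resulting integral equation has a kernel of size $O(\xi^{-2})$. Its Neumann series gives a fundamental system, holomorphic in $\xi$, of the form
\[
Z^\zeta(x)=e^{\Theta_\zeta(x)}\big(V_\zeta+O(\xi^{-2})\big),\quad\text{uniformly in }x\in[0,L].
\]
We divide $Z^1$ by $e^{\Theta_1(L)}$. Then $Z^{-1}$ and $Z^1$ are boundary layers at $0$ and $L$.

Up to $O(\xi^{-1})$, the conditions \eqref{bc} for $\sum c_\zeta Z^\zeta$ are
\begin{gather*}
c_i+c_{-i}+c_{-1}=0,\qquad ic_i-ic_{-i}-c_{-1}=0,\\
e^{i\beta L}(c_ie^{i\xi L}+c_{-i}e^{-i\xi L})+c_1=0,\qquad ie^{i\beta L}(c_ie^{i\xi L}-c_{-i}e^{-i\xi L})+c_1=0.
\end{gather*}
So the characteristic determinant is a nonzero constant times $\cos\xi L+O(\xi^{-1})$. By Rouch\'e's theorem its large zeros are simple and satisfy $\xi_n=\kappa_n+O(1/n)$. They are real. Indeed, $(T(\om)\phi,\phi)=0$ is a quadratic equation for $\om$ with real coefficients, and a nonreal root satisfies $|\om|^2=-((A+\nu)\phi,\phi)/\|\phi\|^2\le C$. For $g\ne0$, variation of constants, with the component $\zeta=1$ integrated from $L$ and the others from $0$, gives a particular solution of size $O(|\xi|^{-3}\|g\|_{L^1})$. Correcting its boundary values by Cramer's rule gives \eqref{green}.

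Now let $\nu=0$ and $\xi=\xi_n$, and take the $c_\zeta$ bounded. Eliminating $c_{-1}$ from the conditions at $0$, we find $c_i(\rho_i-\rho_{-1})+c_{-i}(\rho_{-i}-\rho_{-1})=O(\xi^{-1})$. Thus $c_i=i(1-2\beta/\xi)c_{-i}+O(\xi^{-2})$, and we may normalize
\[
c_{\pm i}=\pm\frac1{2i}e^{\mp i\pi/4}\Big(1\mp\frac\beta\xi\Big)+O(\xi^{-2}).
\]
Put $\vt(x):=\xi x-\frac\pi4-\frac1{4\xi}\int_0^x(a+2\beta^2)\,ds$. The part $\phi^{o}$ of $\phi_n$ that comes from $Z^{\pm i}$ satisfies \eqref{phi} on all of $[0,L]$, and $(\phi^o)'=\xi e^{i\beta x}\cos\vt+O(\xi^{-1})$. This proves \eqref{phi} and the statements on the norms. Eliminating $c_1$ from the conditions at $L$, we get
\[
O(\xi^{-1})=(\phi^o)'(L)-\rho_1\phi^o(L)=e^{i\beta L}(\xi-i\beta)\big(\cos\vt(L)-\sin\vt(L)\big)+O(\xi^{-1}).
\]
Hence $\vt(L)=n\pi+\pi/4+O(n^{-2})$, which implies \eqref{phase}.

The function $\Psi_n:=\xi^{-1}Z_4+i\gamma\xi^{-2}Z_1$ is a primitive of $\phi_n$. For $Z^\zeta$ this expression equals $(\rho_\zeta^{-1}+O(\xi^{-3}))Z^\zeta_1$. Up to $O(\xi^{-2})$, the contribution of $Z^{\pm i}$ to $-\xi\Psi_n(y)$ is therefore $e^{i\beta y}(\cos\vt-2i\beta\xi^{-1}\sin\vt)$. The layers are negligible for $0<y<L$. At $y=0$ they contribute $\xi\phi^o(0)/\rho_{-1}$, and at $y=L$ they contribute $\xi\phi^o(L)/\rho_1$. Since $\sin\vt(0)=-\cos\vt(0)$ and $\sin\vt(L)=\cos\vt(L)+O(n^{-2})$, both of these equal $e^{i\beta y}(\cos\vt+2i\beta\xi^{-1}\sin\vt)+O(\xi^{-2})$. This proves \eqref{Psi}.
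\end{proof}

A compressed clamped beam may have double frequencies. The last lemma shows that the Coriolis term excludes them when $\nu$ is large.

\begin{lemma}\label{simple}
There is $\mu_0=\mu_0(a,\gamma,L)>a_0^2$ such that all eigenvalues of $\A_0$ are simple when $d=0$ and $\nu\ge\mu_0$.
\end{lemma}

\begin{proof}
Otherwise, along a sequence $\nu\to\infty$, there are real $\om$ and $\phi\ne0$ with $T(\om)\phi=0$ and $\phi''(0)=0$. Put $\ell:=\max\{|\gamma\om|^{1/3},|\om^2-\nu|^{1/4}\}$. Since $\nu\le\gamma^{-2}\ell^6+\ell^4$, we have $\ell\to\infty$. We may assume that $\gamma\om/\ell^3\to t_1$ and $(\om^2-\nu)/\ell^4\to t_0$, where $\max\{|t_0|,|t_1|\}=1$.

The squares of the roots of $s^4-t_1s-t_0$ sum to zero, so this polynomial has a nonreal root. It also has a real root. Indeed, extending $\phi$ by zero and using Plancherel's theorem, we obtain
\[
0=(T(\om)\phi,\phi)\ge\int_\R(s^4-a_0s^2-\gamma\om s-\om^2+\nu)|\hat\phi(s)|^2ds,
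\]
and after scaling $s$ by $\ell$ we see that the limit polynomial is nonpositive somewhere. Thus it has exactly one pair of nonreal roots.

Define $Z$ by \eqref{Zvar} with $\ell$ in place of $\xi$. Then $Z(0)$ is parallel to $(0,0,0,1)$, and in the variable $\ell x\in[0,\ell L]$ we have $Z'=(B+o(1))Z$ uniformly. Here $B$ is the companion matrix of $\rho^4+it_1\rho-t_0$. Setting $\rho=is$, we see that $B$ has exactly one eigenvalue $\rho_*$ with positive real part, and that it is simple. Its eigenvector is $V_*=(1,\rho_*,\rho_*^2,\rho_*^3)$. The vector $Z(0)$ is cyclic for $B$, so it has a nonzero component along $V_*$.

Take a small compact neighbourhood $\mathcal N$ of $[V_*]$ in projective space on which $Z_1\ne0$. There is $t_*>0$ such that $e^{tB}$ maps $\mathcal N\cup\{[Z(0)]\}$ into the interior of $\mathcal N$ for $t_*\le t\le2t_*$. For large $\ell$ the same holds for the perturbed system on each interval with length in $[t_*,2t_*]$. Dividing $[0,\ell L]$ into such intervals, we obtain $\phi(L)\ne0$, a contradiction.
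\end{proof}

\section{Destabilization by nodal controllers}

In this section the mesh, the nodes and a controller \eqref{dyn} with $K\not\equiv0$ are fixed, and $n\to\infty$. There are an integer $r\ge0$ and a real matrix $K_0=(k_{lj})\ne0$ such that
\[
K(\la)=\la^{-r}\big(K_0+O(\la^{-1})\big),\qquad\la\to\infty.
\]
The operator $\A$ does not depend on $\nu$, and we use Lemma \ref{modes} with $\nu=0$.

We first locate the eigenvalues of $\A$. Let $H(\om)$ be the matrix with entries $H_{jl}=(T(\om)^{-1}\chi_{J_l})(x_j)$. If $|\om|$ is large and $(I+K(i\om)H(\om))f=0$ with $f\ne0$, then
\[
u=-T(\om)^{-1}\sum_jf_j\chi_{J_j},\qquad v=i\om u,\qquad z=(i\om-M_1)^{-1}M_2\mathbf u
\]
is an eigenvector of $\A$ with eigenvalue $i\om$. The operator $T(\om_n)$ is self-adjoint, and the real number
\[
d_n:=-(T'(\om_n)\phi_n,\phi_n)=2\om_n\|\phi_n\|^2-\gamma(i\phi_n',\phi_n)=L\om_n(1+o(1))
\]
is positive. So $T(\om)^{-1}$ has a simple pole at $\om_n$, and
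\[
H(\om)=\frac{\Phi_n\Gamma_n}{d_n(\om_n-\om)}+H_n(\om),
\]
where $\Phi_n$ is the column $(\phi_n(x_j))_j$, $\Gamma_n$ is the row $(\int_{J_l}\bar\phi_n\,dx)_l$, and $H_n$ is holomorphic for $|\om-\om_n|\le\eb n$. By \eqref{Psi}, $\Gamma_n=O(1/n)$. By \eqref{green} and the maximum principle, $H_n=O(n^{-3})$. Consequently, for $0<|\om-\om_n|\le1$, the equation $\det(I+KH)=0$ is equivalent to
\[
\om-\om_n=d_n^{-1}\Gamma_n(I+KH_n)^{-1}K\Phi_n.
\]
In the disc $|\om-\om_n|\le1$ the right-hand side is holomorphic and equals
\[
d_n^{-1}\om_n^{-r}\big(i^{-r}\Gamma_nK_0\Phi_n+O(n^{-3})\big).
\]
By Rouch\'e's theorem the equation has a root $\om$ in this disc. The number $\la_n:=i\om$ satisfies
\begin{equation}\label{real}
\re\la_n=-\frac{S_n+O(n^{-2})}{d_n\om_n^r\xi_n},\qquad S_n:=\xi_n\im\big(i^{-r}\Gamma_nK_0\Phi_n\big),
\end{equation}
and it is an eigenvalue of $\A$ whenever $\re\la_n\ne0$. To compute $S_n$ we multiply \eqref{phi} by the conjugate of \eqref{Psi}:
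\begin{equation}\label{prod}
-\xi_n\phi_n(x)\overline{\Psi_n(y)}=e^{i\beta(x-y)}\Big(w_y\sin\vt(x)\cos\vt(y)+\frac{i\beta}{\xi_n}B_n(x,y)\Big)+O(n^{-2}),
\end{equation}
where $B_n(x,y):=w_y\cos\theta(x)\cos\theta(y)+2(2-w_y)\sin\theta(x)\sin\theta(y)$.

The sign of $S_n$ will come from the following observation. The sequences $\cos\kappa_ns$ and $\sin\kappa_ns$, $0<s<L$, have Ces\`aro mean zero and mean square $1/2$, and they are mutually orthogonal in the mean. A nontrivial finite real combination of them is therefore bounded, with mean zero and positive mean square. Its negative part then has positive lower mean. Hence
\begin{equation}\label{sign}
\begin{gathered}
\text{each nontrivial combination is at most $-c$, for some $c>0$,}\\
\text{on a set of $n$ of positive lower density.}
\end{gathered}
\end{equation}
The values $L<s<2L$ are reduced to $(0,L)$ by the identities
\begin{equation}\label{fold}
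\cos\kappa_n(2L-s)=-\cos\kappa_ns,\qquad\sin\kappa_n(2L-s)=\sin\kappa_ns.
\end{equation}

Consider now the controller \eqref{nodal} with $\mu\ne0$, and assume that $\beta h\notin\pi\Z$. The next sums run over the $2N$ pairs $(x,y)$ with $x=x_j$ and $y\in\{y_{j-1},y_j\}$. Put $c_{xy}:=w_y\sin(\beta|x-y|)$. By \eqref{prod},
\begin{multline}\label{Sn}
\frac{S_n}\mu=\sum c_{xy}\sin\vt(x)\cos\vt(y)\\+\frac\beta{\xi_n}\sum\sgn(x-y)\cos(\beta(x-y))B_n(x,y)+O(n^{-2}).
\end{multline}
For the two pairs of a cell, the distances $|x-y|$ add up to $h$. So \emph{each cell has a pair with $c_{xy}\ne0$}. Moreover,
\begin{equation}\label{slots}
(2j-2)h<x_j+y_{j-1}<(2j-1)h<x_j+y_j<2jh.
\end{equation}
Thus the sums $x+y$ are distinct and different from $L$. By \eqref{slots}, two of them can add up to $2L$ only if the pairs are $(x_j,y)$ and $(x_{N+1-j},L-y)$, and then only if $x_j+x_{N+1-j}=L$.

\emph{Nonsymmetric nodes.} To leading order, \eqref{Sn} gives
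\[
S_n=\frac\mu2\sum c_{xy}\big(\sin\kappa_n(x-y)-\cos\kappa_n(x+y)\big)+O(n^{-1}).
\]
Choose $j$ with $x_j+x_{N+1-j}\ne L$, and a pair of the cell $J_j$ with $c_{xy}\ne0$. After the reduction \eqref{fold}, its cosine occurs only once in the sum. By \eqref{sign} and \eqref{real}, $\re\la_n\ge cn^{-3}$ on a set of positive lower density.

\emph{Symmetric nodes.} Now the set of pairs is invariant under $(x,y)\mapsto(L-x,L-y)$. Since $\theta(L-x)=n\pi-\theta(x)$, this map changes the sign of $\sin\theta(x)\cos\theta(y)$ and of $\sgn(x-y)$. It preserves $c_{xy}$, $\cos(\beta(x-y))$ and $B_n(x,y)$. Hence the second sum in \eqref{Sn} vanishes, and so does the first when $\vt$ is replaced by $\theta$. Inserting \eqref{phase}, we are left with
\begin{multline*}
S_n=-\frac\mu{8\kappa_n}\sum c_{xy}\big[(Q(x)-Q(y))\cos\kappa_n(x-y)\\+(Q(x)+Q(y))\sin\kappa_n(x+y)\big]+O(n^{-2}).
\end{multline*}
After the reduction \eqref{fold}, the coefficient of $\sin\kappa_n(x+y)$ in this sum is $c_{xy}(P(x)+P(y))$, where
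\begin{equation}\label{P}
P(x):=Q(x)+Q(L-x)=\int_0^x\big(a(s)-a(L-s)\big)\,ds.
\end{equation}
If $P$ has no zero in some open cell, then $P(x)+P(y)\ne0$ for both pairs of that cell. By \eqref{sign} and \eqref{real}, $\re\la_n\ge cn^{-4}$ on a set of positive lower density.

If $a$ is not symmetric, then $P$ has no zero in some interval, and this interval contains a cell for all large $N$. If $a$ is monotone and not constant, the integrand in \eqref{P} has one sign on $[0,L/2]$ and is nonzero at $0$. Since $P(L-x)=P(x)$, the function $P$ then has no zero in $(0,L)$. Together with Lemma \ref{rest}, this establishes the following result.

\begin{theorem}\label{static}
Consider \eqref{riser}--\eqref{nodal} with $\mu\ne0$ and $\gamma h\notin4\pi\Z$. Suppose that either
\begin{enumerate}
\item[(i)] $x_j+x_{N+1-j}\ne L$ for some $j$, or
\item[(ii)] the nodes are symmetric and the function \eqref{P} has no zero in some cell $J_j$.
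\end{enumerate}
Then, for all $n$ in a set of positive lower density, $\A$ has an eigenvalue $\la_n=i\kappa_n^2+O(1)$ with $\re\la_n\ge cn^{-3}$ in case {\rm(i)} and $\re\la_n\ge cn^{-4}$ in case {\rm(ii)}, where $c>0$. The zero state of the nonlinear problem is unstable, and \eqref{norest} holds for some $\eta>0$.

If $a$ is monotone and not constant, one of {\rm(i)}, {\rm(ii)} holds for every $N$ and all nodes. If $a(L-\cdot)\not\equiv a$, one of them holds for every $N\ge N_1(a)$ and all nodes.
\end{theorem}

We return to the general controller \eqref{dyn}. Set $k_{0j}=k_{N+1,j}=0$. Summation by parts and \eqref{prod} give
\[
S_n=\frac12\sum_{j=1}^N\sum_{l=0}^N\tilde c_{jl}\big(\sin\kappa_n(x_j-y_l)-\cos\kappa_n(x_j+y_l)\big)+O(n^{-1}),
\]
where
\[
\tilde c_{jl}:=w_{y_l}(k_{l+1,j}-k_{lj})\sin\Big(\beta(x_j-y_l)-\frac{r\pi}2\Big).
\]
Assume that, for all admissible indices $j,l$,
\begin{equation}\label{generic}
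x_j+x_l\notin h\Z,\qquad x_j-x_l\notin h\Z\ \ (j\ne l),\qquad\gamma(x_j-y_l)\notin2\pi\Z.
\end{equation}
By the first two conditions, the cosines remain distinct after the reduction \eqref{fold}. By the third, the sine in $\tilde c_{jl}$ does not vanish. Since $K_0\ne0$, some difference $k_{l+1,j}-k_{lj}$ is nonzero. Thus \eqref{sign} applies, and \eqref{real} and Lemma \ref{rest} give the next theorem.

\begin{theorem}\label{all}
Let $N\ge1$ and let the nodes satisfy \eqref{generic}, which excludes only finitely many hyperplanes in $J_1\times\dots\times J_N$. Then, for every tension $a$ and every controller \eqref{dyn} with $K\not\equiv0$, the operator $\A$ has infinitely many eigenvalues with positive real part. The zero state of \eqref{riser}, \eqref{bc}, \eqref{dyn} is unstable, and \eqref{norest} holds for some $\eta>0$.
\end{theorem}

\section{Stabilization under symmetry and the size of the remaining motion}

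In this section we consider \eqref{riser}--\eqref{nodal} with a fixed gain $\mu\ge\mu_0$. We take $d=0$ and $\nu=\mu$. Then $\A_0$ does not depend on the mesh, and by \eqref{ineq}
\[
\K U=(0,\mu(u-I_hu)),\qquad\|\K U\|_X\le\mu h\|u_x\|.
\]
We assume that $h$ is small. Constants may depend on $a,\gamma,b,p,L,\mu$, but not on $h$ or on the nodes. Estimates are derived for strong solutions and extend to all solutions by density.

\emph{The upper bound.} Put $R:=\|U\|_X$ and $D:=\|u_t\|_{L^{p+2}}$. By \eqref{en},
\begin{equation}\label{R}
\Big|\frac12\frac d{dt}R^2+bD^{p+2}\Big|\le ChRD.
\end{equation}
Multiplying \eqref{riser} by $u$, we find
\begin{align*}
\frac d{dt}(u,u_t)&=2\|u_t\|^2-R^2+\gamma(u_x,u_t)-b(|u_t|^pu_t,u)+\mu(u-I_hu,u)\\
&\le-\tfrac12R^2+C(D^2+RD^{p+1}).
\end{align*}
We weight this inequality by a function of the energy, a device familiar from \cite{HaZu,Zu}. Define $\psi\ge0$ and $\rho$ by
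\[
\psi+\psi^{p+1}=R,\qquad\rho:=\frac{\psi^p}{(1+\psi^p)^2}.
\]
Then $\rho R^2=\psi^{p+2}$, $\rho\le\min\{1,\psi^p\}$, $\rho R\le\min\{\psi,\psi^{p+1}\}$ and $R|d\rho/dR|\le p\rho$. Since $|(u,u_t)|\le CR^2$, estimate \eqref{R} gives $|\dot\rho\,(u,u_t)|\le C(D^{p+2}+\psi^{p+1}D)$. By Young's inequality,
\begin{multline}\label{cross}
\frac d{dt}\big[\rho\,(u,u_t)\big]\le-\tfrac12\psi^{p+2}+C\big(\psi^pD^2+\psi D^{p+1}+\psi^{p+1}D+D^{p+2}\big)\\
\le-\tfrac14\psi^{p+2}+CD^{p+2}.
\end{multline}
For a small fixed $\delta>0$, the function $\Ly:=\frac12R^2+\delta\rho\,(u,u_t)$ lies between $\frac14R^2$ and $R^2$, and
\[
\dot\Ly\le-\tfrac b2D^{p+2}-\tfrac\delta4\psi^{p+2}+Ch(\psi+\psi^{p+1})D\le-\tfrac\delta8\psi^{p+2}+Ch^{(p+2)/p}.
\]
Since $\psi\ge\frac12\min\{R,1\}$, we have $\dot\Ly\le-h^{(p+2)/p}$ whenever $R\ge C_1h^{1/p}$, for a suitable $C_1$. Hence
\begin{equation}\label{ult}
\begin{aligned}
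R(t)&\le C\max\{R(0),h^{1/p}\}&&\text{for }t\ge0,\\
R(t)&\le Ch^{1/p}&&\text{for }t\ge R(0)^2h^{-(p+2)/p}.
\end{aligned}
\end{equation}

\emph{Diagonalization of $\A$.} From now on $i\om_n$, $n\in\Z\setminus\{0\}$, denote the eigenvalues of $\A_0$, numbered so that $0<\om_1<\om_2<\cdots$ and $\om_{-n}=-\om_n$. Let $e_n=(\varphi_n,i\om_n\varphi_n)$ be an orthonormal basis of eigenvectors. By Lemmas \ref{modes} and \ref{simple},
\[
cn^2\le|\om_n|\le Cn^2,\qquad|\om_n-\om_l|\ge c|n|\quad(l\ne n).
\]
Since $\|\varphi_n\|\le|\om_n|^{-1}$ and $\|\varphi_n''\|\le C$, \eqref{ineq} gives $\|\K e_n\|_X\le Ch/|n|$. An operator and its adjoint have the same Hilbert--Schmidt norm, so
\begin{equation}\label{HS}
\sum_n\tau_n^2\le Ch^2,\qquad\tau_n:=\|\K^*e_n\|_X.
\end{equation}
For small $h$ the discs $|\la-i\om_n|\le\|\K\|$ are disjoint and do not contain $0$. They contain the spectrum of $\A$. By continuity of the Riesz projections of $\A_0+t\K$, $0\le t\le1$, each of them contains exactly one eigenvalue $\la_n$, which is simple. In particular, zero is the only stationary state.

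Let $g_n=ce_n+q_n$, with $q_n\perp e_n$, be an eigenvector of $\A^*=-\A_0+\K^*$ for $\bar\la_n$. Then $(\A_0+\bar\la_n)q_n$ is the projection of $\K^*g_n$ onto $e_n^\perp$. The gap estimate and the smallness of $\|\K\|$ give $|n|\|q_n\|_X\le C|c|\tau_n$. We may therefore take $c=1$, and we obtain
\begin{equation}\label{q}
\|q_n\|_X\le C\tau_n/|n|,\qquad\|\A_0q_n\|_X\le C\tau_n|n|,\qquad\la_n=i\om_n+\langle\K e_n,g_n\rangle.
\end{equation}
The last formula follows from $\langle\A e_n,g_n\rangle=\la_n$. Define $\V U:=\sum_n\langle U,g_n\rangle e_n$. By \eqref{HS} and \eqref{q},
\begin{equation}\label{V}
\|\V-I\|\le\sum_n\|q_n\|_X\le Ch,\qquad\V e^{t\A}\V^{-1}e_n=e^{\la_nt}e_n.
\end{equation}

We also need a bound that can be paired with the drag. Write $[U]_2$ for the second component of $U$, and put $m:=\frac p{4(p+2)}<\frac14$. By the Gagliardo--Nirenberg inequality, $\|[U]_2\|_{L^{p+2}}\le C\|U\|_X^{1-m}\|\A_0U\|_X^m$. Thus
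\[
\|[e_n]_2\|_{L^{p+2}}\le C|n|^{2m},\qquad\|[q_n]_2\|_{L^{p+2}}\le C\tau_n|n|^{2m-1}.
\]
Now $\V^*\V U-U=\sum_n\big(\langle U,q_n\rangle e_n+\langle U,g_n\rangle q_n\big)$, and the sequence $|n|^{2m-1}$ is square summable. Hence
\begin{equation}\label{smooth}
\|[\V^*\V U-U]_2\|_{L^{p+2}}\le C\|U\|_X\sum_n\tau_n|n|^{2m-1}\le Ch\|U\|_X.
\end{equation}

\emph{The symmetric case.} Assume \eqref{sym}. If $\la^2u+\gamma\la u'+Au+\mu I_hu=0$, then $\bar u(L-x)$ solves the same equation with $-\bar\la$ in place of $\la$. So $-\bar\la_n$ is an eigenvalue in the same disc as $\la_n$, and therefore $\re\la_n=0$ for all $n$. By \eqref{V}, the linear flow conserves $\|\V U\|_X$. For the nonlinear flow, \eqref{smooth} gives
\[
\frac12\frac d{dt}\|\V U\|_X^2=-\re\langle G(U),\V^*\V U\rangle\le-bD^{p+2}+ChRD^{p+1}.
\]
The function $\tilde\Ly:=\frac12\|\V U\|_X^2+\delta\rho\,(u,u_t)$ is equivalent to $R^2$. As long as $R\le1$ we have $R\le2\psi$, and \eqref{cross} yields
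\[
\frac d{dt}\tilde\Ly\le-\tfrac b2D^{p+2}-\tfrac\delta4\psi^{p+2}+Ch\psi D^{p+1}\le-c\,\tilde\Ly^{1+p/2}.
\]
By \eqref{ult} there is $r_0>0$, independent of small $h$, such that $R(0)\le r_0$ implies $R(t)\le1$ for all $t$. For such data it follows that
\begin{equation}\label{decay}
R(t)\le CR(0)\big(1+R(0)^pt\big)^{-1/p}.
\end{equation}
Again by \eqref{ult}, every solution enters the ball $R\le r_0$. Thus the zero state is globally asymptotically stable.

\emph{The lower bound.} Finally, shift the nodes against the direction of the internal flow:
\begin{equation}\label{shift}
x_j=\big(j-\tfrac12+s\big)h,\qquad\text{with fixed $s$ such that $|s|<\tfrac12$ and $s\gamma<0$}.
\end{equation}
Constants may now depend on $s$. For $\varphi\in C^1[0,L]$, the functions $h^{-1}(\varphi-I_h\varphi)$ converge weakly in $L^2$ to $-s\varphi'$ as $h\to0$. By \eqref{q},
\[
h^{-1}\re\la_n\to\alpha_n:=\mu s\,\om_n(i\varphi_n',\varphi_n),\qquad h^{-1}|\re\la_n|\le C/|n|.
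\]
Hence $\alpha_n\to0$ as $|n|\to\infty$, and the convergence as $h\to0$ is uniform in $n$.

We claim that $\alpha_1>0$. The lowest eigenvalue of the self-adjoint operator $T(\om)$, with $\nu=\mu$, is continuous in $\om\ge0$ and positive at $0$. It does not vanish for $0\le\om<\om_1$, so $T(\om_1)\ge0$. Since $T(\om_1)\bar\varphi_1=2i\gamma\om_1\bar\varphi_1'\ne0$, we have
\[
0<(T(\om_1)\bar\varphi_1,\bar\varphi_1)=-2\gamma\om_1(i\varphi_1',\varphi_1).
\]
As $s\gamma<0$, the claim follows.

Choose $\alpha\in(0,\alpha_1)$ different from all $\alpha_n$. Put $\sigma:=\alpha h$ and $\Rs:=(1-\A)^{-1}$. Let $\Pi$ be the spectral projection for the $\la_n$ with $\alpha_n>\alpha$. These indices form a finite set, which does not depend on $h$ and is invariant under $n\mapsto-n$. We check that Lemma \ref{rest} applies with $\Lambda$ independent of $h$. For small $h$ we have $|\re\la_n-\sigma|\ge ch$ for all $n$, so \eqref{V} gives \eqref{H1}. It also gives the second inequality in \eqref{H3}. The first one follows as in the proof of Lemma \ref{rest}, because $\|\Rs\|\le2$. Lastly, for $W$ with first component $w$, Ehrling's lemma and the identity $(1-\A_0)^{-1}=(I-(1-\A_0)^{-1}\K)\Rs$ give
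\[
\mu\|w_x\|\le\tfrac\alpha2\|W\|_X+C\|(1-\A_0)^{-1}W\|_X\le\tfrac\alpha2\|W\|_X+2C\|\Rs W\|_X.
\]
Multiplying by $h$, we obtain \eqref{H2}. Hence \eqref{norest} holds with $\eta=ch^{1/p}$.

For large $N$ we have $0<|\gamma|h<4\pi$, so Theorem \ref{static} applies whenever \eqref{sym} fails. Combining it with \eqref{ult}, \eqref{decay} and the lower bound, we arrive at the main result.

\begin{theorem}\label{main}
Let $a\in C^1[0,L]$, $\gamma\ne0$, $b>0$, $p\ge1$ and $\mu\ge\mu_0(a,\gamma,L)$. There are $N_0$ and $C$, depending on these data, such that the following holds for problem \eqref{riser}--\eqref{nodal}, for all $N\ge N_0$ and all nodes $x_j\in J_j$.
\begin{enumerate}
\item[(i)] If \eqref{sym} holds, the zero state is globally asymptotically stable, and every solution satisfies
\[
\|u_t(t)\|^2+\|u_{xx}(t)\|^2=O(t^{-2/p}),\qquad t\to\infty.
\]
\item[(ii)] If \eqref{sym} fails, the zero state is unstable, its linearization has infinitely many eigenvalues with positive real part, and \eqref{norest} holds for some $\eta>0$.
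\item[(iii)] In both cases zero is the only stationary state, and every solution satisfies
\[
\limsup_{t\to\infty}\big(\|u_t(t)\|+\|u_{xx}(t)\|\big)\le Ch^{1/p}.
\]
\item[(iv)] For the nodes \eqref{shift} there are $c_s>0$ and $N_s$ such that, for $N\ge N_s$, the upper limit in {\rm(iii)} is at least $c_sh^{1/p}$ for all initial data in a dense $G_\delta$ subset of $H_0^2\times L^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The instability in part (ii) needs both the Coriolis force and the nonlinearity of the drag. Suppose that $\gamma=0$ and that $A$ has simple eigenvalues. Then the spectrum of $\A$ is invariant under $\la\mapsto-\bar\la$ for all nodes, and the proof of part (i) applies without \eqref{sym}. Suppose instead that the drag is replaced by $bu_t$. Then \eqref{R} and the inequality after it hold with $p=0$. They show that $\frac12R^2+\delta(u,u_t)$ decays exponentially for small $h$, again for all nodes and all tensions.
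\end{remark}

\begin{remark}
Theorem \ref{main} is a complete classification only for a large gain, a fine mesh and nodes in the interior of the cells. For other gains and meshes, Theorems \ref{static} and \ref{all} give sufficient conditions for instability. We have not considered the controllers with point forces that also appear in \cite{AzTi,KaTi}.
\end{remark}

\end{document}
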